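# Every Edge Noise Except Dropout Makes Graph Neural Networks Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic aggregation (STAG) multiplies the messages of a graph neural network by random edge weights and averages the prediction over the noise. Wang and Karaletsos asked whether this can take such networks past the Weisfeiler–Leman (WL) test. We determine how far it takes them, for every distribution of i.i.d. edge weights drawn once per forward pass. With SUM as the only aggregator, the averaged networks are universal if and only if the weights can take two different nonzero values. One random bit per edge is therefore enough, although it cannot give the nodes identifiers. The exception is dropout, which fails at every level of the WL hierarchy: for each $k$, two non-isomorphic graphs have the same distribution of $k$-WL classes under random deletion of nodes and edges, at all rates. We also show that bounded depth suffices exactly when the noise has infinite support, and that exponentially many samples can be avoided exactly when it has no atoms.

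## 1 Introduction: Noisy Aggregation and its Limits

A graph neural network (GNN) computes node embeddings by repeatedly aggregating messages from neighbors. It is at most as discriminating as the WL test (Xu et al., 2019; Morris et al., 2019). For example, it cannot tell a hexagon from two triangles. Wang and Karaletsos (2021) proposed *stochastic aggregation* (STAG), in which messages are multiplied by random edge weights and predictions are averaged over the noise. Bernoulli weights give DropEdge (Rong et al., 2020). They argued that suitable noise brings a GNN up to the power of the WL test, and asked whether STAG can exceed it, particularly in combination with higher-order networks.

Exceeding it on some graphs is easy, since deleting one edge already separates the hexagon from the triangles. The substantial question is which noise removes the limitation on *all* graphs. The usual route to such a result is to give every node a random identifier. That route is closed to noise with finitely many values: in a large star, many leaves receive the same weight in every outcome.

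We settle the question for i.i.d. edge weights that are shared by the layers and channels of one forward pass. Our contributions are the following.

- We prove that any two distinct nonzero weights make STAG universal, with SUM aggregation alone. Weights in $\{1,2\}$ suffice, as do random signs.
- We prove that weights in $\{0,1\}$ do not. This remains so with unlimited depth and samples, with node dropout added, and with a $k$-WL network in place of message passing.
- We characterize the distributions that are universal at bounded depth, and determine the worst-case number of samples up to a constant in the exponent.

## 2 Preliminaries

### 2.1 Graphs and Weightings

A graph $G=(V,E)$ is finite, simple and undirected, with node features $x_v\in\mathbb R^C$. Isomorphisms and homomorphisms preserve features, and $\hom(F,G)$ counts the homomorphisms from $F$ to $G$.

A *weighting* is a symmetric real matrix $W$ that vanishes off the edges. It may also vanish on edges. We write $d_v$ for the degree of $v$ and $y_v=\sum_u W_{uv}$ for its weighted degree.

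### 2.2 Graph Neural Networks

A *network* of depth $L$ computes

$$h_v^{(0)}=\phi_0(x_v),\qquad h_v^{(l)}=\phi_l\Big(h_v^{(l-1)},\sum_u W_{uv}h_u^{(l-1)}\Big),\qquad f(G,W)=\psi\Big(\sum_v h_v^{(L)}\Big).$$

The maps $\phi_l$ and $\psi$ are continuous maps between Euclidean spaces, and $\psi$ is bounded and real-valued. A node is given neither its degree nor the individual weights of its edges. By running networks in parallel, any continuous function of finitely many networks is again a network, of the same maximal depth.

### 2.3 Colorings and the WL Hierarchy

A node coloring $c$ of $(G,W)$ is *stable* if nodes of equal color have equal features and, for all colors $i,j$, the sum

$$Q_{ij}=\sum_{z:\,c(z)=j}W_{uz}$$

is the same for all nodes $u$ of color $i$. In particular, the color of $u$ determines $y_u$. If $n_i$ nodes have color $i$, then symmetry of $W$ gives

$$n_iQ_{ij}=n_jQ_{ji}.\tag{1}$$

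Two weighted graphs are *equivalent* if they have stable colorings with the same class sizes, class features and matrix $Q$. These are exactly the pairs that no network separates (Lemma 4). A coloring is *equitable* if it is stable when all edges have weight 1.

We number the WL hierarchy so that 1-WL is the ordinary test. Two graphs are $k$-WL equivalent if and only if Duplicator wins the bijective game with $k+1$ pairs of pebbles (Cai et al., 1992; Hella, 1996). In each round Spoiler picks up a pair, Duplicator names a bijection between the node sets, and Spoiler places the pair on a node and its image. Duplicator must keep the pebbled map a partial isomorphism. For every $k\ge1$, some featureless graphs are $k$-WL equivalent but not $(k+1)$-WL equivalent (Cai et al., 1992; Grohe and Otto, 2015).

## 3 Related Work

### 3.1 Random Features

Random identifiers and random node features increase the power of GNNs (Sato et al., 2021) and make them universal on graphs of bounded size (Murphy et al., 2019; Abboud et al., 2021; Gonon et al., 2026). These universality proofs need enough randomness to tell nodes apart. Our results for noise with infinite support follow the same idea. The result for two values needs a different one.

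Nerem et al. (2026) show that a fixed palette of random node colors can require exponentially many samples. Our sample bound, Proposition 1, adapts their construction to edge weights. Theorems 3 and 4 give obstructions of a stronger kind: the output laws are exactly equal, so no number of samples helps.

### 3.2 Dropout and Subgraph Methods

Papp et al. (2021) study the distribution of a node's embedding under node dropout. They give two neighborhoods that cannot be separated by dropping one or two nodes, and note that larger dropouts do separate them. Cotta et al. (2021) run a GNN on all induced subgraphs of a given size. Arvind et al. (2024) show that the 1-WL classes of the node-deleted subgraphs determine connectedness. Theorem 3 gives a single pair that defeats deletions of all sizes, for a network at any prescribed level of the hierarchy.

### 3.3 Tools from Graph Theory

Our tame colorings relax the centered colorings of Nešetřil and Ossona de Mendez (2006). We also use universal covers, as in Angluin (1980). Graphs with alternating automorphism group are classical (see Liebeck, 1983). Our use of them is a pigeonhole version of the antisymmetrization identities for partition functions (Draisma et al., 2012).

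## 4 Theory: A Classification of Noise Distributions

Let $q$ be a probability distribution on $\mathbb R$. In each forward pass, every edge independently receives one weight $Z_{uv}=Z_{vu}\sim q$. With $A$ the adjacency matrix, the prediction is

$$\bar f_q(G)=\mathbb E\,f(G,A\odot Z).$$

This is the form of STAG with one sample across message-passing rounds and channels.

**Definition 1.** The distribution $q$ is *universal* if, for all pairwise non-isomorphic graphs $G_1,\dots,G_n$ and all reals $\theta_1,\dots,\theta_n$, some network satisfies $\bar f_q(G_i)=\theta_i$ for every $i$. It is *universal at depth $L$* if depth $L$ always suffices. It is a *dropout distribution* if $q(\{0,\lambda\})=1$ for some $\lambda$. This includes constant weights.

To measure sampling cost, let $\delta_q(G,G')$ be the supremum of $|\bar f_q(G)-\bar f_q(G')|$ over networks with values in $[0,1]$. Telling the two graphs apart with constant confidence takes $\Omega(1/\delta_q)$ forward passes, and $O(1/\delta_q^2)$ suffice. Let $\delta_q(M)$ be the infimum of $\delta_q(G,G')$ over non-isomorphic pairs with at most $M$ edges each.

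**Theorem 1.** *Let $q$ be any probability distribution on $\mathbb R$.*

*(a) $q$ is universal if and only if it is not a dropout distribution.*

*(b) $q$ is universal at some fixed depth if and only if its support is infinite. Depth 2 then suffices.*

*(c) If $q$ has no atoms, then $\delta_q(M)=1$. If $q$ has an atom and is not a dropout distribution, then $\delta_q(M)=e^{-\Theta(M)}$, with constants depending on $q$.*

| Noise | Example | Universal | Depth | Worst-case samples |
|---|---|---|---|---|
| Dropout | Bernoulli | no | none suffices | none suffice |
| Other finite support | uniform on $\{1,2\}$ | yes | unbounded | $e^{\Theta(M)}$ |
| Infinite support with an atom | Poisson | yes | 2 | $e^{\Theta(M)}$ |
| No atoms | Gaussian | yes | 2 | 1 |

The next three sections give the results behind this table. All proofs are in the supplementary material.

## 5 Two Nonzero Values Give Universality

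We compare graphs through their homomorphism counts.

**Theorem (Lovász, 1967).** *If $\hom(F,G)=\hom(F,G')$ for every graph $F$, then $G\cong G'$.*

Write $G\prec G'$ in either of two cases:

- $G$ has fewer edges than $G'$;
- they have equally many edges, $G\not\cong G'$, and $\hom(F,G)\ge\hom(F,G')$ for every $F$.

By Lovász's theorem, $\prec$ is a strict partial order on isomorphism classes.

**Theorem 2.** *Let $a\neq b$ be nonzero reals. Every graph $G$ has a weighting $W$ with edge weights in $\{a,b\}$ such that, if $(G,W)$ is equivalent to any real weighting of a graph $G'$, then $G\cong G'$ or $G\prec G'$. In particular, the set of equivalence classes of the $\{a,b\}$-weightings of a graph determines it up to isomorphism.*

The weighting need not identify $G$. For instance, two identically weighted triangles are equivalent to a weighted hexagon. The theorem says that, for the chosen weightings, such imitation goes in only one direction. This makes a matrix of averaged outputs triangular, which gives universality.

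The weightings we choose have the following property.

**Definition 2.** A weighting is *tame* if it is nonzero on every edge and, under every stable coloring, each nonempty connected induced subgraph $H$ satisfies at least one of the following:

- (T1) some color occurs exactly once in $H$;
- (T2) $H$ is a tree in which the weight of an edge is determined by the colors of its ends.

**Lemma 1.** *For distinct nonzero $a,b$, every graph has a tame weighting with edge weights in $\{a,b\}$.*

The construction marks part of a depth-first search tree with one of the two weights. Once a node has been singled out, its marked edges single out its children within their subtrees. The work lies in singling out the root using sums alone. Dropout cannot imitate this, because an edge marked with weight 0 looks like a non-edge.

**Lemma 2.** *Suppose a tame weighting of $G$ is equivalent to a weighting of $G'$. Then $G'$ has at least as many edges as $G$. If the numbers are equal, the colorings that witness the equivalence are equitable for $G$ and $G'$, with the same matrix.*

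**Lemma 3.** *Suppose $G$ and $G'$ have equitable colorings with the same class sizes, class features and matrix. Suppose every nonempty connected induced subgraph of $G$ is a tree or satisfies (T1). Then $\hom(F,G)\ge\hom(F,G')$ for every $F$.*

Together, Lemmas 2 and 3 give:

$$\text{if a tame weighting of }G\text{ is equivalent to a weighting of }G',\text{ then }G\cong G'\text{ or }G\prec G'.\tag{2}$$

With Lemma 1, this proves Theorem 2.

## 6 Dropout Is Not Universal at Any Level of the Hierarchy

**Theorem 3.** *For every $k\ge1$ there are connected graphs $G,G'$, distinguished by $(k+1)$-WL, with the following property. Take any $p_1,p_2\in[0,1]$, and independently delete each node with probability $p_1$ and each edge with probability $p_2$. Then the $k$-WL class of the remaining graph has the same distribution for $G$ as for $G'$.*

Taking $(p_1,p_2)=(\frac12,0)$ shows that the induced subgraphs of $G$ and $G'$ have the same multiset of $k$-WL classes. Taking $(0,\frac12)$ shows the same for spanning subgraphs. Each graph also has a node with a feature of its own, so the result applies to predictions at that node.

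The construction attaches $m$ different rooted graphs to a frame whose automorphisms permute the attachment points by exactly the even permutations. Exchanging any two attached graphs then produces the same second graph, up to isomorphism. We arrange that after dropout the attached graphs fall into at most $m-1$ classes. In every outcome, some exchange is therefore invisible.

A small change in the dependency structure removes the obstruction.

**Corollary 1.** *Let $Z$ be a Bernoulli edge mask with rate strictly between 0 and 1. Suppose one group of channels aggregates with $Z$, and a second group aggregates either with an independent copy $Z'$ or without noise. If the masks are kept across layers, the averaged networks are universal.*

Indeed, such a layer can aggregate the same embedding in both groups and add the results. It then uses the weights $Z+Z'$ or $Z+1$, to which Theorem 1(a) applies. Splitting the channels in the manner of Graph DropConnect (Hasanzadeh et al., 2020) thus restores universality with only two groups.

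## 7 Discrete Noise Costs Depth and Samples

The same frame gives a depth bound for much more general noise. By *random labels* we mean independent labels on the nodes, edges and directed edges of a graph, identically distributed within each of these three kinds.

**Theorem 4.** *Fix $L\geq1$ and finitely supported distributions for the random labels. There are non-isomorphic connected graphs $G,G'$ on which the multiset of labeled rooted balls of radius $L$, taken up to isomorphism, has the same distribution.*

Every message-passing network of depth $L$ that uses these labels therefore has the same output law on both graphs. A label can hold the noise for all layers and channels of a given architecture. So the theorem covers Bernoulli noise resampled for every layer, channel and direction, as well as finite palettes of random node colors.

**Proposition 1.** *If $q$ has an atom of mass $\beta$, then $\delta_q(36\ell)\le(1-\beta^{24})^{\ell}$ for every $\ell\ge2$.*

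## 8 Discussion

Three separate properties of the noise govern the expressiveness of STAG. Two nonzero values give universality, infinite support gives bounded depth, and the absence of atoms gives efficient sampling. This is a precise sense in which the continuous noise favored by Wang and Karaletsos is stronger than Bernoulli noise.

The results concern representation in the worst case and say nothing about training. The graphs in Theorems 3 and 4 are very large. Theorem 3 does not cover models that also see the undamaged graph or its degrees, or that combine several samples node by node before the readout.

For non-dropout noise of finite support, our proofs place the depth needed on graphs with at most $N$ nodes between $\Omega(\log\log N)$ and $2N$. We leave the true order open. We also leave open whether two values suffice when the noise sits on the nodes, and whether one Bernoulli mask suffices when the two directions of each edge are dropped independently.

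---

# Supplementary Material

## A Theorems and Proofs

### A.1 Tame Weightings Exist

We use one observation repeatedly.

**Peeling.** Suppose $c$ is stable on a weighted graph $H$, and $p$ is the only node of its color in $H$. Then nodes of equal color have equal weight to $p$, and $c$ is stable on every component of $H-p$. Both claims are immediate from the definition of stability.

**Proof of Lemma 1.** Negating all weights preserves tameness, so we may assume that $a>b$ and $a>0$. Call an edge *marked* if its weight is $b$. If $u$ has $t_u$ marked edges, then

$$y_u=a\,d_u-(a-b)\,t_u.\tag{3}$$

We use induction on the number of nodes. A stable coloring is stable on each component, so we may assume that $G$ is connected.

If $G$ is a tree, give all edges weight $a$. Then (T2) always holds. If $G$ is a cycle, mark every edge except the two at one node $r$. Then $r$ is the only node of weighted degree $2a$. Connected induced subgraphs containing $r$ satisfy (T1), and the others satisfy (T2).

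In all remaining cases the maximum degree $\Delta$ is at least 3. Degrees below are taken in $G$.

*Step 1: the root.* Fix a node $u_0$ of degree $\Delta$, and let $r$ be a node of degree $\Delta$ farthest from $u_0$. A shortest path from any other node of degree $\Delta$ to $u_0$ avoids $r$. Hence one component $K$ of $G-r$ contains all nodes of degree $\Delta$ other than $r$. If there are no such nodes, let $K$ be any component.

Take a depth-first search tree of the subgraph induced by $K$ and $r$, rooted at $r$. Every edge of this subgraph joins a node to one of its ancestors. Since $K$ is connected, $r$ has a single child $w$.

For $u\in K$, let $D_u$ be the subgraph induced by $u$ and its descendants. The components of $D_u-u$ are the graphs $D_{u'}$ for the children $u'$ of $u$. Consequently, every nonempty connected subgraph $H$ of $K$ has a node $u$ with $H\subseteq D_u$.

Call $u\in K$ *active* if $D_u$ contains a cycle or a node of degree less than $\Delta$. The descendants of an inactive node are inactive. The node $w$ is active, because if $D_w=K$ is a tree, it contains a node of degree at most $2<\Delta$.

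*Step 2: the weights.* Mark the edge from each active node to its parent.

Next, consider each active node $p$ that has degree $\Delta$ and no active child. All nodes of $D_p$ have degree $\Delta$, so $D_p$ contains a cycle. Since $D_p-p$ is a forest, that cycle passes through $p$. Mark the edges of one such cycle, and call it a *terminal cycle*. Different terminal cycles lie in disjoint subgraphs $D_p$.

Give the components of $G-r$ other than $K$ tame weightings, by induction. Give all remaining edges weight $a$. Then:

- $t_r=1$;
- an active node of degree $\Delta$ has $t_u\ge2$;
- a node of $K$ of degree less than $\Delta$ is active, so it has $t_u\ge1$;
- an inactive node has degree $\Delta$, with $t_u=2$ if it lies on a terminal cycle and $t_u=0$ otherwise.

Let $c$ be any stable coloring of this weighted graph.

*Step 3: the color of $r$ is unique.* By (3), a node with $d_u<\Delta$ and $t_u\ge1$ has $y_u<y_r$. A node with $d_u=\Delta$ and $t_u\ne1$ has $y_u\ne y_r$. So no node of $K$ has the color of $r$.

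Suppose a node $u$ in another component of $G-r$ has that color. Since $d_u<\Delta$, we must have $t_u=0$. Then $ad_u=y_r=a(\Delta-1)+b$, which forces $b<0$. The only neighbor of $w$ with color $c(r)$ is $r$, so $Q_{c(w)c(r)}=b<0$. By (1), $Q_{c(r)c(w)}<0$. This is impossible, because all edges at $u$ have weight $a>0$.

*Step 4: active nodes.* We claim that for every active $u$, the coloring is stable on $D_u$ and $u$ is the only node of its color there. Put $D_r=G$, for which both statements hold by Step 3, and proceed down the tree.

Let $p$ be the parent of $u$. By peeling, $c$ is stable on $D_u$. The node $p$ lies on no terminal cycle, since it has an active child. Thus $pu$ is the only marked edge from $p$ into $D_u$. Every other node of $D_u$ has weight $a$ or $0$ to $p$. Since $b\notin\{a,0\}$, peeling shows that none of them has the color of $u$.

*Step 5: tameness.* Let $H$ be a nonempty connected induced subgraph. If $H$ contains $r$, then (T1) holds. If $H$ lies in a component of $G-r$ other than $K$, then $c$ is stable on that component and the induction hypothesis applies.

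Otherwise $u\in H\subseteq D_u$ for some $u\in K$. If $u$ is active, Step 4 gives (T1). Suppose $u$ is inactive, so that $H$ is a tree of inactive nodes. All its nodes have the same lowest active ancestor $p$. The only terminal cycle that can meet $H$ is therefore the one through $p$, if there is one. Removing $p$ from that cycle leaves a path in the forest $D_p-p$, and such a path has no chords.

It follows that an edge of $H$ is marked exactly when both its ends have two marked edges. All nodes of $H$ have degree $\Delta$, so by (3) their colors determine their numbers of marked edges. This gives (T2). ∎

### A.2 Removing the Weights

**Proof of Lemma 2.** Let $G_{ij}$ consist of the nodes of colors $i$ and $j$ and the edges whose ends have these two colors. Define $G'_{ij}$ likewise. We show that $G'_{ij}$ has at least as many edges as $G_{ij}$. We also show that, in case of equality, degrees in both graphs are given by the same function of the color. Summing over unordered pairs of colors then proves the lemma. Both claims are clear if $G_{ij}$ has no edges.

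Let $i\neq j$, and let $S$ be a component of $G_{ij}$ with an edge. Apply tameness to the subgraph induced by its nodes. Under (T1), one side of $S$ is a single node, so $S$ is a star. Under (T2), $S$ is a tree whose edges have a common weight $\omega\ne0$. Its degrees are then $Q_{ij}/\omega$ on one side and $Q_{ji}/\omega$ on the other. One side consists of leaves, so $S$ is again a star.

Say $S$ has a center of color $j$ and $s$ leaves of color $i$. Each of its edges has weight $Q_{ij}\ne0$, and $Q_{ji}=sQ_{ij}$. By (1), $s=n_i/n_j$, so all these stars have the same shape. Since $Q_{ij}$ and $Q_{ji}$ are nonzero, neither $G_{ij}$ nor $G'_{ij}$ has an isolated node.

Thus $G_{ij}$ has exactly $n_i$ edges and $G'_{ij}$ has at least $n_i$. In case of equality, each node of color $i$ has exactly one edge in $G'_{ij}$, of weight $Q_{ij}$. Each node of color $j$ then has $Q_{ji}/Q_{ij}=s$ edges, as in $G_{ij}$.

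Now let $i=j$. A component of $G_{ii}$ with an edge fails (T1). By (T2) and stability it is a regular tree, hence a single edge. So $Q_{ii}\neq0$, the graph $G_{ii}$ is a perfect matching, and $G'_{ii}$ has no isolated node. Therefore $G'_{ii}$ has at least $n_i/2$ edges, with equality only if it is a perfect matching. ∎

### A.3 Comparing Homomorphism Counts

**Proof of Lemma 3.** Let $P_{ij}$ be the number of neighbors of color $j$ of a node of color $i$, in either graph. Each homomorphism from $F$ induces a coloring of $F$. It therefore suffices to compare color-preserving homomorphisms from colored graphs $F$. The counts multiply over components, so we may assume that $F$ is connected.

For a node $g$ of $F$, let $\mu(F,g,v)$ count the color-preserving homomorphisms to $G$ that send $g$ to $v$. Define $\mu'$ in the same way for $G'$. We prove that

$$\mu(F,g,v)\ge\mu'(F,g,v')\quad\text{for all }v\in G,\ v'\in G'\text{ with the color of }g.\tag{4}$$

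Since the class sizes agree, the lemma follows by summing.

We use induction on the number of edges of $F$. With no edges, both sides equal 1. We may assume that $P_{ij}>0$ whenever an edge of $F$ joins colors $i$ and $j$, since otherwise the right side is 0.

Suppose first that $F$ has a bridge $g_1g_2$, with end colors $i,j$. Let its two sides be $F_1\ni g,g_1$ and $F_2\ni g_2$. Then

$$\mu(F,g,v)\ge\mu(F_1,g,v)\,P_{ij}\,\min_u\mu(F_2,g_2,u),$$
$$\mu'(F,g,v')\le\mu'(F_1,g,v')\,P_{ij}\,\max_{u'}\mu'(F_2,g_2,u'),$$

where $u$ and $u'$ range over the nodes of color $j$. The induction hypothesis gives (4).

Suppose now that $F$ has no bridge. Restrict $G$ and $G'$ to the colors that occur in $F$, and let $H$ and $H'$ be the components of $v$ and $v'$. All homomorphisms being counted have their images in these components.

If some color $j$ occurs exactly once in $H$, at a node $r$, choose an edge $e=g_1g_2$ of $F$ with $g_1$ of color $j$. The graph $F-e$ is connected. Any color-preserving homomorphism from it that sends $g$ to $v$ has its image in $H$, and so sends $g_1$ to $r$. The image of $g_2$ has a neighbor of color $j$. That neighbor lies in $H$ and must be $r$. The edge $e$ is thus preserved automatically, and

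$$\mu(F,g,v)=\mu(F-e,g,v)\ge\mu'(F-e,g,v')\ge\mu'(F,g,v').$$

Otherwise $H$ is a tree. The colored rooted trees of non-backtracking walks from $v$ in $H$ and from $v'$ in $H'$ are isomorphic, since $P$ determines both. The first is $H$ itself, so both are finite. Hence $H'$ has no cycle, and $(H,v)\cong(H',v')$ as colored rooted graphs. Equality holds in (4). ∎

### A.4 From Colorings to Networks

Call a weighting *generic* if it is nonzero on every edge, and $y_u\ne y_v$ whenever $u$ and $v$ have different sets of incident edges. The generic weightings form the complement of finitely many hyperplanes.

Under a generic weighting, two distinct nodes have equal weighted degree only if both are isolated or they are the ends of an isolated edge. Hence every generic weighting is tame.

**Lemma 4.** *(i) Every network gives equivalent weighted graphs the same output.*

*(ii) Let $\mathcal K,\mathcal K'$ be compact sets of weightings of $G,G'$, with no member of $\mathcal K$ equivalent to a member of $\mathcal K'$. Then some network with values in $[0,1]$ equals 1 on $\mathcal K$ and 0 on $\mathcal K'$. Depth $|V|+|V'|$ suffices, and depth 2 suffices if all members of $\mathcal K$ are generic.*

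**Proof.** For (i), induction on $l$ shows that $h_v^{(l)}$ is the same function of the color of $v$ in both graphs.

For (ii), first fix $W\in\mathcal K$ and $W'\in\mathcal K'$. On the disjoint union of the two weighted graphs, let $c_0(v)=x_v$. Let $c_l(v)$ consist of $c_{l-1}(v)$ and the total weight from $v$ to each class of $c_{l-1}$. A network can hold a one-hot encoding of $c_l$ in layer $l$, since this prescribes $\phi_l$ at only finitely many points.

For some $l\le|V|+|V'|$, the coloring $c_l$ is stable. Its histograms on the two graphs differ, because the weightings are inequivalent. The readout can therefore separate them.

If $W$ is generic, then $c_1$ is already stable on $(G,W)$. If the histograms of $c_2$ agreed, then $c_1$ would be stable on $(G',W')$ with the same class sizes, features and matrix. So depth 2 separates the pair.

By continuity, a network that separates $(W,W')$ separates all nearby pairs. By compactness, finitely many networks separate all pairs in $\mathcal K\times\mathcal K'$. Their joint output maps $\mathcal K$ and $\mathcal K'$ to disjoint compact sets. Compose it with a continuous map into $[0,1]$ that is 1 on the first set and 0 on the second. ∎

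### A.5 Hidden Exchanges

A *frame* is a graph with nonzero features and distinguished nodes $s_1,\dots,s_m$, called *sites*, whose features occur only at sites. Let $\Gamma\le S_m$ be the group of permutations of the sites induced by automorphisms of the frame.

Let $R_1,\dots,R_m$ be connected rooted graphs, called *gadgets*, whose non-root nodes have feature 0. For $\pi\in S_m$, form $G_\pi$ by identifying the root of $R_i$ with $s_{\pi(i)}$. Two facts follow directly.

- (F1) For $\gamma\in\Gamma$, there is an isomorphism $G_\pi\to G_{\gamma\pi}$ that maps the frame to itself and each gadget identically to itself.
- (F2) Any isomorphism $G_{\mathrm{id}}\to G_\pi$ restricts to an automorphism of the frame. Its site permutation $\gamma\in\Gamma$ satisfies $R_i\cong R_{\pi^{-1}\gamma(i)}$ for all $i$.

Give the graphs random labels, counting the labels of the sites as part of the frame. Let $f$ be a measurable, isomorphism-invariant function of labeled graphs. Given the gadget labels, call a permutation $\tau$ *hidden* if $f(G_{\mathrm{id}})=f(G_\tau)$ for every labeling of the frame.

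**Lemma 5.** *Fix $\tau_0\in S_m$. Suppose there are events $\mathcal E_\tau$, for $\tau\in\Gamma\tau_0$, that depend only on the gadget labels, such that $\tau$ is hidden on $\mathcal E_\tau$. If their union has probability at least $1-\varepsilon$, then the laws of $f(G_{\mathrm{id}})$ and $f(G_{\tau_0})$ are within $\varepsilon$ in total variation.*

**Proof.** Use the same gadget labels in both graphs and condition on them. Suppose $\mathcal E_\tau$ holds. The law of the frame labels is invariant under automorphisms of the frame. By (F1), $f(G_{\tau_0})$ therefore has the same conditional law as $f(G_\tau)$, which equals $f(G_{\mathrm{id}})$. Now average over the gadget labels. ∎

**The alternating frame.** Start with sites $s_1,\dots,s_m$ of feature $m+1$, all adjacent to a node of feature $m+2$. For each even permutation $\sigma\in S_m$, add a path $(\sigma,1),\dots,(\sigma,m)$. Give $(\sigma,i)$ feature $i$, and join it to $s_{\sigma(i)}$.

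An automorphism sends the path of the identity to the path of some even $\sigma$, and so permutes the sites by $\sigma$. Conversely, each even $\gamma$ acts as an automorphism through $(\sigma,i)\mapsto(\gamma\sigma,i)$. Thus $\Gamma$ is the alternating group, and the coset $\Gamma\,(1\,2)$ contains every transposition. If the gadgets are pairwise non-isomorphic, then (F2) gives $G_{\mathrm{id}}\not\cong G_{(1\,2)}$.

### A.6 The Three Lower Bounds

**Proof of Theorem 3.** When comparing rooted graphs, we give the root a feature of its own. Take two featureless graphs that are $k$-WL equivalent but not $(k+1)$-WL equivalent, and add to each a root adjacent to all nodes. The resulting rooted graphs $R,R'$ have the same two properties. Let $n$ be their number of nodes.

Choose representatives $R_1=R,R_2,\dots,R_{m-1}$ of all $k$-WL classes of connected rooted graphs with at most $n$ nodes and no other features. Put $R_m=R'$. These $m$ gadgets are pairwise inequivalent under $(k+1)$-WL. Attach them to the alternating frame, and let $G=G_{\mathrm{id}}$ and $G'=G_{(1\,2)}$.

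*Equal laws.* Let the labels record which nodes and edges are deleted, and let $f$ be the $k$-WL class of what remains. Apply the deletions inside $R_i$, keeping its root for now, and let $R_i^\circ$ be the component of the root. The $m$ graphs $R_i^\circ$ lie in at most $m-1$ classes. So $R_i^\circ$ and $R_j^\circ$ are $k$-WL equivalent for some $i\ne j$.

The transposition $(i\,j)$ is then hidden. For any deletions in the frame, the remainders of $G_{\mathrm{id}}$ and $G_{(i\,j)}$ differ only in which of $R_i^\circ,R_j^\circ$ hangs at each of the sites $s_i,s_j$. Duplicator plays her winning strategies on these two pieces and the identity elsewhere. The strategies map roots to roots, and the pieces meet the rest of the graph only at their roots. So the combined strategy wins, also when one or both sites are deleted. Lemma 5 with $\varepsilon=0$ gives equality of the laws.

*Separation by $(k+1)$-WL.* Spoiler has $k+2\ge3$ pairs of pebbles. He walks two pebbles along the frame path of the identity in $G$. Duplicator must follow the path of some even $\sigma$ in $G'$. Since $(1\,2)\sigma$ is not the identity, at some step the adjacent sites carry different gadgets $R_i$ and $R_j$. Spoiler pebbles these sites and then plays a winning strategy for $R_i$ against $R_j$.

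He can do so while always keeping at least one pebble pair on these gadgets. Duplicator's bijections must then map $R_i$ onto $R_j$. Otherwise, some node would be joined to a pebbled node by a path of gadget nodes in one graph but not in the other, and Spoiler would expose this by walking along the path. His strategy therefore applies and wins. ∎

**Proof of Theorem 4.** Consider the first $2L$ edges of a path rooted at one end, together with their directions and their non-root nodes. Let $m-1$ be the number of possible labelings of this initial segment. Let $R_i$ be a path of length $2L+i$, rooted at one end, for $1\le i\le m$. Attach these gadgets to the alternating frame, and let $G=G_{\mathrm{id}}$ and $G'=G_{(1\,2)}$.

In every outcome, two gadgets $R_i,R_j$ have equally labeled initial segments. Match the nodes of $G_{\mathrm{id}}$ with those of $G_{(i\,j)}$ as follows.

- A node of $R_i$ or $R_j$ at distance more than $L$ from its root is matched with itself in the moved gadget. Its ball does not reach the root.
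- A node of $R_i$ or $R_j$ at distance at most $L$ from its root is matched with the node at the same position on the path at the same site.
- Every other node is matched with itself.

In the last two cases, the ball meets the exchanged gadgets only within their initial segments. So matched nodes have isomorphic labeled balls, and $(i\,j)$ is hidden. Apply Lemma 5 with $\varepsilon=0$. ∎

For edge noise with $s\ge2$ values, this proof uses $m=s^{2L}+1$ gadgets and $\exp(O(m\log m))$ nodes. This gives the bound $\Omega(\log\log N)$ stated in Section 8.

**Proof of Proposition 1.** We follow Nerem et al. (2026) in combining pairs of cycle graphs through the parity gadgets of Cai et al. (1992). Consider the equations $u_i+u_{i+1}=z_i$ over $\mathbb F_2$, with indices modulo $\ell$.

The frame has two nodes for each variable, one for each value. It has four nodes for each equation, one for each solution, and each is joined to its three values. The feature of a node names its variable or equation. The sites are the $2\ell$ nodes of the variables $z_i$.

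Automorphisms correspond to adding a solution of the whole system. Hence $\Gamma$ consists of the products of an even number of $\tau_1,\dots,\tau_\ell$, where $\tau_i$ exchanges the two sites of $z_i$.

At one site of each pair, attach a hexagon with all six nodes joined to the site. At the other, attach two triangles in the same way. The graph has $36\ell$ edges, and $G_{\mathrm{id}}\not\cong G_{\tau_1}$ by (F2).

Suppose all 24 gadget edges at pair $i$ take the value of the atom. Give the six non-root nodes at each of these two sites a common color, one color per site, and give every other node its own color. For every weighting of the frame, these colorings make $G_{\mathrm{id}}$ and $G_{\tau_i}$ equivalent. By Lemma 4(i), $\tau_i$ is hidden from every network.

These $\ell$ events are independent, and each has probability $\beta^{24}$. Since $\tau_i\in\Gamma\tau_1$ for all $i$, Lemma 5 gives the bound. ∎

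### A.7 The Classification

**Proof of Theorem 1.** Under a dropout distribution, a network is an ordinary message-passing network on the surviving subgraph. Its output depends only on the 1-WL class of that subgraph. So Theorem 3 gives necessity in (a). Theorem 4 gives necessity in (b), and Proposition 1 gives the upper bound in (c).

Now suppose $q$ is not a dropout distribution. Then it has two nonzero atoms or a nonzero atomless part. Let $G$ have at most $M$ edges.

1. If $q$ has two nonzero atoms, each of mass at least $\alpha$, then Lemma 1 gives a single tame weighting of probability at least $\alpha^M$.
2. If $q$ has an atomless part of mass $\alpha>0$, then the generic weightings have probability at least $\alpha^M$. Indeed, when all weights are drawn from that part, every hyperplane has probability zero.
3. If $q$ has infinite support $S$, then the generic weightings have positive probability. A nonzero polynomial cannot vanish on all of $S^E$, so this open set meets the support of the product measure.

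In cases 2 and 3, compact subsets of the generic weightings capture their probability to any desired accuracy.

*Separation.* Let $G\not\cong G'$ have at most $M$ edges each. Since $\prec$ is a strict partial order, we may assume that $G\prec G'$ fails. By (2), no tame weighting of $G$ is equivalent to any weighting of $G'$.

Let $\mathcal K$ be a compact set of tame weightings of $G$. Let $\mathcal K'$ consist of all weightings of $G'$ with entries in $[-\rho,\rho]$. Apply Lemma 4 and let $\rho\to\infty$. This gives $\delta_q(G,G')\ge\Pr(\mathcal K)$. By cases 1 and 2, $\delta_q(M)\ge\alpha^M$, with $\alpha=1$ if $q$ has no atoms. This completes (c).

*Universality.* Order the given graphs so that $G_i\prec G_j$ implies $i<j$. For each $i$, fix a compact set $\mathcal K_i$ of tame weightings of $G_i$ with positive probability.

By (2) and Lemma 4, there is a network $f_i$ with values in $[0,1]$ that equals 1 on $\mathcal K_i$ and vanishes on all weightings of $G_1,\dots,G_{i-1}$ with entries in $[-\rho,\rho]$. It is the product of one separating network for each earlier graph.

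The matrix $\big(\mathbb E\,f_i(G_j,A_j\odot Z)\big)_{i,j}$ has entries in $[0,1]$. Its diagonal entries are at least $\Pr(\mathcal K_i)$, and its entries below the diagonal tend to 0 as $\rho\to\infty$. It is therefore invertible for large $\rho$. A linear combination of the $f_i$ then attains any prescribed values $\theta_1,\dots,\theta_n$. This completes (a).

If the support is infinite, case 3 lets us choose every $\mathcal K_i$ to consist of generic weightings. By Lemma 4, all the networks can then be taken of depth 2. This completes (b). ∎
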